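# A facet characterization of the multi-consecutive colors clique inequalities for the minimum-adjacency vertex coloring problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-adjacency vertex coloring problem models adjacent-channel interference in wireless networks. Delle Donne and Marenco proved that their consecutive colors clique inequalities induce facets of the associated polytope under five hypotheses. They conjectured a similar result for the larger family of multi-consecutive colors clique inequalities. We settle this conjecture by giving a necessary and sufficient facet condition for the whole family, for cliques with at least two vertices and intervals with at least two colors. The condition applies to every feasible instance, including the previously untreated case in which the number of colors equals the chromatic number. We also show that, apart from bounds and clique inequalities, this family gives all the facets induced by inequalities that involve a single such clique and are symmetric in its vertices. We count these facets and separate them exactly for a given clique.

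*Keywords:* Frequency assignment; Adjacent colors; Facets; Lifting

## 1. Introduction

Two antennas with overlapping coverage areas cannot share a frequency channel, and they still disturb each other on neighboring channels. The *minimum-adjacency vertex coloring problem*, introduced by Delle Donne and Marenco [1], forbids the first situation and penalizes the second. It is one of many frequency assignment models, which are surveyed in [2].

The main theorem of [1] gives sufficient conditions for the *consecutive colors clique inequality*, defined by a clique and an interval of colors, to induce a facet. The branch-and-cut algorithm of [1] performed better with the *multi-consecutive colors clique (MCCK) inequalities*, which use several intervals, but their facetness was left as a conjecture. Moreover, all the facet results of [1] require more colors than the chromatic number, because the dimension of the polytope is not known otherwise.

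We resolve both questions for the MCCK inequalities. View the $t$ colors as a path with edge set $L$. An MCCK inequality is determined by a clique $K$ with $k\ge2$ vertices and a nonempty set $F\subseteq L$. Our main result (Theorem 2) states that, for every graph $G$ with $\chi(G)\le t$, this inequality induces a facet if and only if
$$\nu(F)<k<t-\nu(L\setminus F),$$
where $\nu$ denotes the matching number. For $t=2k$ this gives exactly $2^{t-1}-2^k$ facets for each clique of size $k$, whereas there are only $\binom t2$ single-interval inequalities.

Two further theorems accompany this result. Theorem 1 is a lifting theorem that does not use the dimension of the polytope. For $t\ge\max\{\chi(G),2k-1\}$, it applies to every facet of the polytope of $K$ whose slack has a positive coefficient on some adjacency variable. Theorem 3 shows that bounds, clique inequalities and MCCK inequalities account for all facets induced by inequalities that are supported on $K$ and symmetric in its vertices.

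Section 2 recalls the model and the earlier work. Section 3 contains the polyhedral results, Section 4 deals with separation, and Section 5 lists open questions.

## 2. Problem formulation and integer programming model

Let $G=(V,E)$ be a graph and let $C=\{1,\dots,t\}$ be the set of colors. We assume throughout that $t\ge\chi(G)$, which means that the instance is feasible. Colors $c$ and $d$ are *adjacent* if $|c-d|=1$. Given weights $\psi:E\to[0,1]$, the *stable-set model* of [1] minimizes $\sum_{e\in E}\psi(e)z_e$ subject to
$$\sum_{c\in C}x_{vc}=1\qquad \forall v\in V,\tag{1}$$
$$x_{vc}+x_{wc}\le1\qquad \forall vw\in E,\ \forall c\in C,\tag{2}$$
$$x_{vc}+x_{wd}\le1+z_{vw}\qquad \forall vw\in E,\ \forall c,d\in C,\ |c-d|=1,\tag{3}$$
$$x\in\{0,1\}^{V\times C},\quad z\in\{0,1\}^E.\tag{4}$$
The *assignment variables* $x$ describe a proper coloring. The *adjacency variable* $z_{vw}$ must equal 1 if $v$ and $w$ have adjacent colors, and is free otherwise. A feasible solution is *undominated* if all its free adjacency variables are 0.

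From now on $K$ is a clique of $G$, not necessarily maximal, with $k=|K|\ge2$ and edge set $E(K)$. The *variables of $K$* are the $x_{vc}$ with $v\in K$ and the $z_e$ with $e\in E(K)$. We write
$$y_c=\sum_{v\in K}x_{vc},\qquad y(I)=\sum_{c\in I}y_c\quad(I\subseteq C),\qquad z(K)=\sum_{e\in E(K)}z_e .$$
A *link* is a pair $\{c,c+1\}\subseteq C$, and $L$ is the set of all $t-1$ links. For $F\subseteq L$, let $\nu(F)$ be the largest number of pairwise disjoint links in $F$. A *run* of $F$ is a maximal sequence of consecutive links of $F$. A run with $r$ links contributes $\lceil r/2\rceil$ to $\nu(F)$.

### 2.1. Previous results

The model extends the coloring formulation studied in [3], where the *clique inequalities* $y_c\le1$ appear in a similar form. For an interval $Q=\{c_1,\dots,c_q\}$ with $q\ge2$, the consecutive colors clique inequality of [1] is
$$y_{c_1}+2y_{c_2}+\dots+2y_{c_{q-1}}+y_{c_q}\le(q-1)+z(K).\tag{5}$$
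Theorem 1 of [1] states that (5) induces a facet if
$$t>\chi(G),\qquad t>q,\qquad t\ge k+5,\qquad t\ge2k-q+3,\qquad k\ge\tfrac q2+1.\tag{6}$$
The validity of the MCCK inequalities is due to Delle Donne [4], and the conjecture on their facetness closes Section 3.1 of [1]. Two other families are studied in [1,5]. We know of no later work on the conjecture.

We borrow one classical tool. The rounding (10) below is Madow's systematic sampling [6]. The sets it produces from a generic point are the vertices of a simplex in Stanley's triangulation of the hypersimplex [7]. The exchanges in Lemma 2 are the arcs of the minimal circuits of Lam and Postnikov [8]. We prove the few properties that we need.

## 3. Polyhedral study

**Definition 1.** $PS(G,C)$ is the convex hull of the solutions of (1)–(4). We abbreviate $PS(G[K],C)$ to $PS(K,C)$.

We often write a valid inequality as $\sigma\ge0$, where the affine function $\sigma$ is its *slack*. A feasible solution is *tight* if $\sigma=0$ there. We use the standard facet criterion. Suppose that $P$ is a polytope of positive dimension and that $\sigma$ is nonnegative and not identically zero on $P$. Then $\sigma\ge0$ induces a facet if and only if every affine function vanishing on its face agrees on $P$ with a multiple of $\sigma$.

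The following proposition replaces the knowledge of the dimension.

**Proposition 1.** *Let $t\ge\max\{\chi(G),3\}$.*

(a) *Affine functions that agree on $PS(G,C)$ have the same coefficients on the adjacency variables.*

(b) *Restriction to the variables of $K$ maps the feasible solutions for $G$ onto those for $K$.*

(c) *Suppose that $\sigma\ge0$ induces a facet of $PS(G,C)$ and that $\sigma$ has a nonzero coefficient on some adjacency variable. Then every affine function of $x$ alone that vanishes on this facet vanishes on $PS(G,C)$.*

**Proof.** Given $e\in E$, permute the colors of a coloring so that the ends of $e$ receive 1 and 3. Then $z_e$ can be changed without changing any other variable, which proves (a). Permuting colors also produces any prescribed coloring of $K$, and the adjacency variables outside $E(K)$ can be set to 1. This proves (b). In (c), the function agrees on $PS(G,C)$ with $\rho\sigma$ for some $\rho$, and (a) gives $\rho=0$. □

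### 3.1. Lifting inequalities from a clique

In this section we determine when a facet of $PS(K,C)$ remains a facet in every graph containing $K$.

**Definition 2.** Let $\sigma\ge0$ be valid for $PS(K,C)$. Its *vacancy graph* $\Gamma_\sigma$ has vertex set $C$. Two distinct colors are joined if some tight solution for $K$ uses neither of them.

**Theorem 1.** *Let $2\le k<t$. Suppose that $\sigma\ge0$ induces a facet of $PS(K,C)$ and that $\sigma$ has a positive coefficient on some adjacency variable. The following are equivalent:*

(i) *$\sigma\ge0$ induces a facet of $PS(G,C)$ for every graph $G$ that contains $K$ as a clique and has $\chi(G)\le t$;*

(ii) *$t=k+1$ or $\Gamma_\sigma$ is connected.*

*Moreover, (ii) holds whenever $t\ge2k-1$.*

**Proof.** Assume (ii), and let $G$ be as in (i). By Proposition 1, $\sigma$ is nonnegative and not identically zero on $PS(G,C)$. Let
$$f=f_0+\sum_{v\in V}\sum_{c\in C}\lambda_{vc}x_{vc}+\sum_{e\in E}\mu_ez_e$$
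vanish on all tight solutions for $G$.

Let $\Pi$ be a partition of $V$ into $t$ stable sets, some possibly empty. Denote by $A_v$ the class containing $v\in K$, and by $B_1,\dots,B_{t-k}$ the other classes. A *$\Pi$-extension* of a feasible solution for $K$ is a feasible solution for $G$ that restricts to it and has $\Pi$ as its family of color classes. In such an extension, the classes $B_j$ may receive the colors unused on $K$ in any order.

**Claim 1.** *Any two classes of $\Pi$ receive nonadjacent colors in some $\Pi$-extension of a tight solution.*

Consider first $A_u$ and $A_v$. If every tight solution for $K$ had $z_{uv}=1$, then $1-z_{uv}=\rho\sigma$ on $PS(K,C)$. Here $\rho>0$, since both functions are nonnegative and not identically zero. By Proposition 1(a), $\sigma$ would have no positive coefficient on an adjacency variable. So some tight solution has $z_{uv}=0$, as required.

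Now suppose that the two classes are $A_v,B_j$ or $B_i,B_j$.

- Let $t-k\ge3$. Any tight solution will do. Among three unused colors, two are nonadjacent, and one is not adjacent to the color of $v$.
- Let $t-k=2$. By Proposition 1(c), the vectors $y$ of the tight solutions affinely span the hyperplane $y(C)=k$. Hence at least $t$ different pairs occur as the set of unused colors. Only $t-1$ pairs are links, which settles the case $B_i,B_j$. Only $t-2$ pairs have the form $\{c-1,c+1\}$. Any other pair contains a color not adjacent to that of $v$, which settles the case $A_v,B_j$.
- Let $t-k=1$, and suppose that the unused color is adjacent to the color of $v$ in every tight solution. Exactly one of these two colors is even, so $\sum_{c\text{ even}}(x_{vc}+1-y_c)=1$ on the facet. This equation fails when $v$ has color 1 and color 3 is unused, contradicting Proposition 1(c). □

The ends of an edge $e\notin E(K)$ lie in different classes, and $z_e$ does not occur in $\sigma$. Claim 1 therefore gives two tight solutions differing only in $z_e$. Hence $\mu_e=0$ for all $e\notin E(K)$.

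**Claim 2.** *There is an affine function $f_\Pi$ of the variables of $K$, with coefficient $\mu_e$ on $z_e$ for $e\in E(K)$, that agrees with $f$ on all $\Pi$-extensions of feasible solutions for $K$.*

For a class $X$, put $\Lambda(X,c)=\sum_{u\in X}\lambda_{uc}$. Let $j\ne1$ and let $cd$ be an edge of $\Gamma_\sigma$. Take a tight solution for $K$ using neither $c$ nor $d$, and assign these colors to $B_1$ and $B_j$ in both orders. This gives
$$\Lambda(B_j,c)-\Lambda(B_1,c)=\Lambda(B_j,d)-\Lambda(B_1,d).$$
By (ii), there are constants $\alpha_j$ with $\Lambda(B_j,c)=\alpha_j+\Lambda(B_1,c)$ for all $j$ and $c$. We can therefore take
$$f_\Pi=f_0+\sum_j\alpha_j+\sum_{v\in K}\sum_{c\in C}\Lambda(A_v,c)x_{vc}+\sum_{c\in C}\Lambda(B_1,c)(1-y_c)+\sum_{e\in E(K)}\mu_ez_e.\qquad\square$$

The function $f_\Pi$ vanishes on the given facet of $PS(K,C)$, so $f_\Pi=\rho_\Pi\sigma$ on that polytope. Fix $e\in E(K)$ such that the coefficient $\sigma_e$ of $z_e$ in $\sigma$ is positive. Proposition 1(a) gives $\rho_\Pi=\mu_e/\sigma_e$, which does not depend on $\Pi$. Every feasible solution for $G$ is a $\Pi$-extension for some $\Pi$. Thus $f=(\mu_e/\sigma_e)\sigma$ on $PS(G,C)$, and (i) follows.

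Conversely, suppose that $t\ge k+2$ and that $D\ne C$ is a component of $\Gamma_\sigma$. Let $G$ be the complete graph on $t$ vertices, and take distinct $w,w'\notin K$. In every tight solution, the colors of $w$ and $w'$ are joined in $\Gamma_\sigma$. Hence $\sum_{c\in D}(x_{wc}-x_{w'c})$ vanishes on the face but not on $PS(G,C)$. By Proposition 1(c), (i) fails.

Finally, suppose that $t\ge2k-1$ and $t\ge k+2$. By Proposition 1(c), no equation $y_c=1$ holds on the facet of $PS(K,C)$. So every color is unused in some tight solution, and every component of $\Gamma_\sigma$ has at least $t-k$ colors. If a component had exactly $t-k$ colors, each tight solution would use all of them or none. Two of them would then satisfy $y_c=y_d$ on the facet, again contradicting Proposition 1(c). Thus every component has at least $t-k+1>t/2$ colors, and $\Gamma_\sigma$ is connected. □

### 3.2. Multi-consecutive colors clique inequalities

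**Definition 3.** For a nonempty set $F\subseteq L$, the *MCCK inequality* associated with $K$ and $F$ is
$$\sum_{\ell\in F}\bigl(y(\ell)-1\bigr)\le z(K).\tag{7}$$
We denote its slack by $\sigma_F$.

This is inequality (15) of [1] in different notation. Disjoint intervals $Q^1,\dots,Q^p$, each with at least two colors, correspond to the set $F$ of links contained in some $Q^h$. Conversely, the runs of $F$ determine the intervals. For $p=1$ we obtain (5).

Call $S\subseteq C$ *admissible* for $F$ if $|S|=k$, $S$ meets every link of $F$, and $S$ contains no link of $L\setminus F$. Let $a(S)$ be the number of links contained in $S$. The next proposition recalls the validity result of [4] and describes the tight solutions; compare Lemma 1 of [1].

**Proposition 2.** *Inequality (7) is valid for $PS(G,C)$. A feasible solution is tight if and only if its restriction to $K$ is undominated and uses an admissible set of colors.*

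**Proof.** If $S$ is the set of colors used on $K$, then
$$\sigma_F=\bigl(z(K)-a(S)\bigr)+|\{\ell\in F:\ell\cap S=\emptyset\}|+|\{\ell\in L\setminus F:\ell\subseteq S\}|.\tag{8}$$
Exactly $a(S)$ edges of $K$ have adjacent colors at their ends. So all three terms are nonnegative, and they all vanish precisely under the stated conditions. □

We will show that facetness is equivalent to
$$\nu(F)<k<t-\nu(L\setminus F).\tag{9}$$
We first interpret this condition geometrically. Let $\Delta=\{y\in[0,1]^C:y(C)=k\}$. A point $y\in\Delta$ is *strict* for $F$ if $0<y_c<1$ for all $c$, $y(\ell)>1$ for $\ell\in F$, and $y(\ell)<1$ for $\ell\in L\setminus F$.

**Lemma 1.** *Let $2\le k<t$ and $F\subseteq L$. A strict point for $F$ exists if and only if (9) holds.*

**Proof.** Let $y$ be strict. If $F\neq\emptyset$, summing $y(\ell)>1$ over $\nu(F)$ disjoint links gives $k>\nu(F)$. If $F=\emptyset$, this inequality is trivial. The same argument for $\mathbf 1-y$ and $L\setminus F$ gives $t-k>\nu(L\setminus F)$.

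For the converse, consider
$$R=\{y\in[0,1]^C:\ y(\ell)\ge1\ \ \forall\ell\in F,\quad y(\ell)\le1\ \ \forall\ell\in L\setminus F\}.$$
Put $y_1=\frac12$ and $y_{c+1}=1-y_c\pm\varepsilon$, with the plus sign exactly when $\{c,c+1\}\in F$. For small $\varepsilon>0$, this is an interior point of $R$.

From each run of $F$, with colors $c_1,\dots,c_q$, select $c_2,c_4,\dots$. The selected set has $\nu(F)$ elements and meets every link of $F$. It contains no link, since the predecessor of a selected color is never selected. Its incidence vector is therefore in $R$. Now apply the same selection to $L\setminus F$ and take the complement. The resulting set has $t-\nu(L\setminus F)$ elements, meets every link, and contains no link of $L\setminus F$. Its incidence vector is also in $R$.

By (9), the function $y(C)$ takes values both below and above $k$ on the full-dimensional convex set $R$. It thus takes the value $k$ at an interior point, and that point is strict. □

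We pass from points to sets by systematic sampling. Given $y\in\Delta$, put $s_0=0$ and $s_c=y_1+\dots+y_c$. For $\theta\in\mathbb R$, define
$$S_\theta=\{c\in C:\lfloor s_c+\theta\rfloor-\lfloor s_{c-1}+\theta\rfloor=1\}.\tag{10}$$
Each difference in (10) is 0 or 1. For an interval $I$ of colors, these differences telescope. Since $\int_0^1\lfloor s+\theta\rfloor\,d\theta=s$, we get
$$|S_\theta\cap I|\in\{\lfloor y(I)\rfloor,\lceil y(I)\rceil\},\qquad\int_0^1|S_\theta\cap I|\,d\theta=y(I).\tag{11}$$
In particular, $|S_\theta|=k$. If $y$ is strict for $F$, then every $S_\theta$ is admissible.

**Lemma 2.** *Suppose that $F\ne\emptyset$ satisfies (9). For each $c\in\{1,\dots,t-1\}$ there is a set $T_c\subseteq C\setminus\{c,c+1\}$ such that both $T_c\cup\{c\}$ and $T_c\cup\{c+1\}$ are admissible. For at least one $c$, the set $T_c$ contains $c-1$ or $c+2$.*

**Proof.** By Lemma 1, the strict points form a nonempty relatively open subset of the hyperplane $y(C)=k$. Fix $c$. For $d\in\{0,\dots,t\}\setminus\{c\}$, the function $s_c-s_d$ is not constant on this hyperplane. We can therefore choose a strict point at which none of these differences is an integer.

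Let $\theta$ decrease from $-s_c$ to $-s_c-\varepsilon$, with $\varepsilon>0$ small. Then $\lfloor s_c+\theta\rfloor$ drops by one, and $\lfloor s_d+\theta\rfloor$ is unchanged for all $d\neq c$. So $c$ leaves $S_\theta$, the color $c+1$ enters it, and nothing else changes. Let $T_c$ be the intersection of these two admissible sets.

For the last assertion, take $\{d,d+1\}\in F$. If $d+1<t$, put $c=d+1$. The admissible set $T_c\cup\{c+1\}$ misses $d+1$, so $c-1=d\in T_c$. Otherwise $d=t-1\ge2$, because $t>k\ge2$, and we put $c=d-1$. The admissible set $T_c\cup\{c\}$ misses $d$, so $c+2=d+1\in T_c$. □

**Theorem 2.** *Let $t\ge\chi(G)$, let $K$ be a clique with $k\ge2$ vertices, and let $\emptyset\ne F\subseteq L$. The MCCK inequality (7) induces a facet of $PS(G,C)$ if and only if*
$$\nu(F)<k<t-\nu(L\setminus F).$$

**Proof.** *Sufficiency.* Condition (9) implies $t>k\ge2$. We first prove that (7) induces a facet of $PS(K,C)$. By Proposition 1(a), $\sigma_F$ is not identically zero on this polytope. Let
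$$f=f_0+\sum_{v\in K}\sum_{c\in C}\lambda_{vc}x_{vc}+\sum_{e\in E(K)}\mu_ez_e$$
vanish on all tight solutions.

Fix $v\in K$ and $c<t$, and assign the colors of $T_c$ to $K\setminus\{v\}$ in any order. Giving $v$ the color $c$ or the color $c+1$ yields two undominated solutions. Both are tight by Lemma 2 and Proposition 2. Comparing them, we obtain
$$\lambda_{vc}+\mu_{vu}=\lambda_{v,c+1}+\mu_{vw}.\tag{12}$$
Here $u$ is the vertex colored $c-1$ and $w$ is the vertex colored $c+2$. The corresponding term is omitted if there is no such vertex.

**Claim 3.** *All the coefficients $\mu_e$ have a common value $\mu$.*

This is trivial for $k=2$, so let $k\ge3$. Choose $c$ such that $T_c$ contains $c-1$ or $c+2$. If it contains exactly one of them, any vertex of $K\setminus\{v\}$ may receive that color. Then (12) shows that all edges at $v$ have the same coefficient.

If $T_c$ contains both, assign them to arbitrary distinct $u,w\in K\setminus\{v\}$ in both orders. Then (12) gives $\mu_{vu}-\mu_{vw}=\mu_{vw}-\mu_{vu}$, so again $\mu_{vu}=\mu_{vw}$. Since $v$ is arbitrary and $K$ is a clique, the claim follows. □

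**Claim 4.** *$f=\mu\sigma_F$ on $PS(K,C)$.*

The function $f-\mu\sigma_F$ vanishes on all tight solutions and involves no adjacency variable. Applying (12) to it shows that its coefficient on $x_{vc}$ does not depend on $c$. By (1), it is constant on $PS(K,C)$. Tight solutions exist, so the constant is zero. □

Thus (7) induces a facet of $PS(K,C)$. If $t\ge k+2$, then for each $c<t$ there is a color $d\notin T_c\cup\{c,c+1\}$. By Lemma 2, $d$ is joined to both $c$ and $c+1$ in the vacancy graph. This graph is therefore connected. Condition (ii) of Theorem 1 holds in all cases, and (7) induces a facet of $PS(G,C)$.

*Necessity.* Suppose that (9) fails. If $t=2$, then $k=2$ and $\sigma_F$ vanishes on the whole polytope. So let $t\ge3$.

Suppose first that $k<t$. If $k\le\nu(F)$, choose $k$ disjoint links in $F$. Every admissible set has exactly one color in each of them. If $t-k\le\nu(L\setminus F)$, choose $t-k$ disjoint links in $L\setminus F$. The complement of every admissible set has exactly one color in each of them. In both cases, some link $\ell$ satisfies $y(\ell)=1$ on the face of (7). By Proposition 1(b), some feasible solution has $y(\ell)=2$. By Proposition 1(c), the face is not a facet.

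Suppose now that $k=t$, and fix $v\in K$. Every color is used on $K$, so Proposition 2 shows that all tight solutions satisfy
$$\sum_{w\in K\setminus\{v\}}z_{vw}+x_{v1}+x_{vt}=2.$$
Since $k\ge3$, the coefficients of this equation on the adjacency variables are not proportional to those of $\sigma_F$. By Proposition 1(a), the face is not a facet. □

For a single interval we obtain the exact form of Theorem 1 of [1].

**Corollary 1.** *Let $t\ge\chi(G)$ and $k\ge2$. Let $Q$ be an interval of $q\ge2$ colors, with $r$ colors of $C$ before it and $r'$ after it. Then (5) induces a facet of $PS(G,C)$ if and only if*
$$\lfloor q/2\rfloor<k<q+\lfloor r/2\rfloor+\lfloor r'/2\rfloor .$$

**Proof.** Here $\nu(F)=\lfloor q/2\rfloor$, $\nu(L\setminus F)=\lceil r/2\rceil+\lceil r'/2\rceil$ and $t=q+r+r'$. □

The conjecture in [1] asks for hypotheses similar to (6). They take the following form.

**Corollary 2.** *Let $Q^1,\dots,Q^p$ be $p\geq1$ disjoint intervals, each with at least two colors, and let $q=\sum_h|Q^h|$. If*
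$$t\ge\chi(G),\qquad k>q/2,\qquad t\ge2k-q+2p+1,$$
*then the associated MCCK inequality induces a facet of $PS(G,C)$.*

**Proof.** We have $1\le\nu(F)\le q/2<k$. The set $L\setminus F$ has $t-1-q+p$ links in at most $p+1$ runs. Hence $\nu(L\setminus F)\le(t-q+2p)/2<t-k$. □

For $p=1$, Corollary 2 removes the second and third hypotheses of (6) and weakens the first and the fifth.

The bound $2k-q+2p+1$ cannot be lowered for any $p$. Take $t=2p+2$, $Q^h=\{2h,2h+1\}$, and $G$ complete with $K=V$ and $k=p+1$. Then $t=2k-q+2p$ and $t-\nu(L\setminus F)=k$, so the inequality does not induce a facet. For $p\ge4$ this example satisfies all of (6). Thus (6) itself, with $q$ read as the total number of colors in the intervals, is not sufficient.

### 3.3. Symmetric clique inequalities

We now show that no further facets have the same symmetry as (7).

**Definition 4.** An inequality is *$K$-symmetric* if it has the form $\sum_{c\in C}\pi_cy_c+\beta\,z(K)\le\pi_0$.

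These are the inequalities that involve only the variables of $K$ and are invariant under permutations of $K$. Part (a) below says that the usual linearization of $\sum_cy_cy_{c+1}$ gives its convex envelope on $\Delta$. Without the equation $y(C)=k$, this follows from Padberg's description of the Boolean quadric polytope of a forest [9]. Averaging proofs of such statements are developed in [10].

**Theorem 3.** *Let $t\ge\chi(G)$ and $k\ge2$.*

(a) *The image of $PS(G,C)$ under $(x,z)\mapsto(y,z(K))$ is the set of pairs $(y,Z)$ such that*
$$y\in\Delta,\qquad Z\le\binom k2,\qquad Z\ge\sum_{\ell\in F}\bigl(y(\ell)-1\bigr)\quad\forall F\subseteq L.\tag{13}$$

(b) *Every facet of $PS(G,C)$ induced by a $K$-symmetric inequality is induced by a clique inequality $y_c\le1$, by a bound on $z(K)$ with $k=2$, or by an MCCK inequality on $K$ satisfying (9).*

**Proof.** If $t=2$, then $k=2$ and both sets in (a) consist of the single point $(\mathbf 1,1)$. No $K$-symmetric inequality then induces a facet. So assume $t\ge3$.

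(a) The image satisfies (13) by Proposition 2. Conversely, let $(y,Z)$ satisfy (13). The lower bounds say that $Z\ge g(y)$, where $g(y)=\sum_{\ell\in L}\max\{0,y(\ell)-1\}$.

Choose $\theta$ uniformly in $[0,1)$. By (11), the incidence vector $\mathbf 1_{S_\theta}$ has mean $y$. A link with $y(\ell)\le1$ is never contained in $S_\theta$. A link with $y(\ell)>1$ always meets $S_\theta$, so it is contained in $S_\theta$ with probability $y(\ell)-1$. Hence $a(S_\theta)$ has mean $g(y)$.

By Proposition 1(b), both $(\mathbf 1_{S_\theta},a(S_\theta))$ and $(\mathbf 1_{S_\theta},\binom k2)$ belong to the image. By convexity, so do $(y,g(y))$, $(y,\binom k2)$ and $(y,Z)$.

(b) By (a) and Farkas' lemma, the slack of a valid $K$-symmetric inequality agrees on $PS(G,C)$ with a nonnegative constant plus a nonnegative combination of the slacks in (13). If the inequality induces a facet, every term vanishes on that facet, and some term does not vanish on the whole polytope. The corresponding inequality of (13) induces the same facet.

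It cannot be $y_c\ge0$. For $v\in K$, the face $y_c=0$ is strictly contained in the proper face $x_{vc}=0$, since another vertex of $K$ may receive $c$. If $k\ge3$, it cannot be $z(K)\ge0$ or $z(K)\le\binom k2$ either. Indeed, for $e\in E(K)$, the function $z_e$ or $1-z_e$ vanishes on the corresponding face, and by Proposition 1(a) it does not agree with a multiple of the slack. Theorem 2 completes the proof. □

To count the facets, put $P_j=2^{-(t-j)}\sum_{i\ge j}\binom{t-j}{i}$ for $1\le j<t$.

**Corollary 3.** *Let $t\ge\chi(G)$ and $2\le k<t$. Different nonempty sets $F$ satisfying (9) give different facets. The number of MCCK facets on $K$ is*
$$2^{t-1}(1-P_k-P_{t-k})-\delta,$$
*where $\delta=1$ if $2k<t$ and $\delta=0$ otherwise. It equals $2^{t-1}-2^k$ if $t=2k$. For fixed $\varepsilon>0$ and $\frac13+\varepsilon\le\frac kt\le\frac23-\varepsilon$, it is $(1-o(1))2^{t-1}$ as $t\to\infty$.*

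**Proof.** Let $y$ be strict for $F$. By the proof of Theorem 3(a), some point of $PS(G,C)$ has image $(y,g(y))$. At this point $\sigma_F=0$, while $\sigma_{F'}>0$ for every $F'\ne F$. So the facets are distinct.

Choose $F\subseteq L$ uniformly at random and read the links from left to right. Whenever the link read belongs to $F$, take it and skip the next one. This procedure takes $\nu(F)$ links, and the outcomes of the readings are independent fair coin tosses. If the $j$th success occurs at the $i$th toss, it occurs at link number $i+j-1$. Hence $\nu(F)\ge j$ with the probability of at least $j$ successes in $t-j$ tosses, which is $P_j$.

The events $\nu(F)\ge k$ and $\nu(L\setminus F)\ge t-k$ are disjoint, because $|L|=t-1$. The empty set satisfies (9) exactly when $2k<t$. This proves the formula, and $P_k=2^{-k}$ when $t=2k$. Finally, Chebyshev's inequality gives $P_j\to0$ for $j\ge(\frac13+\varepsilon)t$. □

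It is remarked in [1] that an MCCK inequality with two adjacent intervals is dominated by the one obtained by merging them. This does not hold in general. For $t=6$ and $k=3$, the intervals $\{1,2\},\{3,4\}$ satisfy (9), and so does the single interval $\{1,2,3,4\}$. By Corollary 3, they give two different facets.

## 4. Separation of the MCCK inequalities

The procedure in [1] chooses the intervals heuristically and keeps them nonadjacent. Once the clique is given, an optimal choice can be made directly.

**Proposition 3.** *Let $t\ge\chi(G)$ and let $K$ be a given clique with $2\le k<t$. Let $(\hat x,\hat z)\ge0$ satisfy (1) and the clique inequalities of $K$. With $O(kt)$ arithmetic operations, one can decide whether an MCCK inequality on $K$ is violated and, if so, find a most violated one that induces a facet.*

**Proof.** If $t\ne2k$, put $y^\circ_c=k/t$ for all $c$. If $t=2k$, put $y^\circ_1=\frac1{2t}$ and $y^\circ_c=\frac12+\frac1{2t}$ for $c\ge2$. In both cases $y^\circ\in\Delta\cap(0,1)^C$ and $y^\circ(\ell)\ne1$ for every link. Compute $\hat y$, $\hat z(K)$ and
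$$\hat F=\{\ell\in L:\hat y(\ell)>1\}\cup\{\ell\in L:\hat y(\ell)=1,\ y^\circ(\ell)>1\}.$$
This set maximizes the left-hand side of (7) over all subsets of $L$. It is nonempty if some MCCK inequality on $K$ is violated. For small $\varepsilon>0$, the point $(1-\varepsilon)\hat y+\varepsilon y^\circ$ is strict for $\hat F$. The result follows from Lemma 1 and Theorem 2. □

Without symmetry in the assignment variables, even validity is hard to recognize. The underlying problem is a form of job interval selection, whose hardness is known [11]. We include a short reduction.

**Proposition 4.** *Given a clique $K$, colors $C$ and sets $C_v\subseteq C$ for $v\in K$, it is coNP-complete to decide whether*
$$\sum_{v\in K}\sum_{c\in C_v}x_{vc}\le k-1+z(K)$$
*is valid for $PS(K,C)$.*

**Proof.** The inequality is invalid exactly when each $v$ can be given a color in $C_v$ so that the chosen colors are distinct and pairwise nonadjacent. So the problem is in coNP.

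Satisfiability is NP-complete when every variable occurs at most three times [12]. After eliminating pure literals and complementing variables, we may assume that each variable has one negative occurrence and one or two positive ones. Use four colors per variable. For the $i$th variable, give color $4i-2$ to its negative occurrence, and distinct colors from $\{4i-3,4i-1\}$ to its positive ones. Two occurrences then have adjacent colors exactly when they are complementary.

Let $K$ be the set of clauses, and let $C_v$ consist of the colors of the occurrences in clause $v$. These sets are disjoint, and the inequality is invalid if and only if the formula is satisfiable. □

## 5. Conclusions and future work

For every feasible instance and every clique with at least two vertices, two matching numbers decide whether an MCCK inequality induces a facet. The rest of the graph plays no role. Together with bounds and clique inequalities, these facets are the only ones induced by $K$-symmetric inequalities. Proposition 4 suggests that no equally simple classification exists without symmetry.

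Two questions remain. We do not know whether a facet as in Theorem 1 can have a disconnected vacancy graph when $k+2\le t\le2k-2$. If not, every such facet lifts to every feasible instance containing the clique. We have also made no computational experiments, and it would be useful to measure the effect of Proposition 3 within the algorithm of [1].
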